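# Sensitivity analysis for principal ignorability violation without loss of robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under principal ignorability (PI), principal causal effects have triply robust estimators: any one of the models for assignment, compliance and outcome may be wrong. Existing sensitivity analyses for PI violation lose this property. They need a correct principal score model for consistency, and a principal score estimate converging faster than $n^{-1/4}$ for efficiency. We determine when this loss can be avoided.

Suppose the sensitivity assumption fixes the conditional odds ratio function between the variables revealed under treatment and under control. Then triple robustness is restored by modeling each variable given the other. Both models can be fit although the variables are never observed together. The resulting estimator is $\sqrt n$-consistent if any two of three parametric models are correct, and is efficient under product rate conditions. This covers discrete and continuous strata and outcomes, with one- or two-sided noncompliance.

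We also prove converses: among sensitivity models compatible with every observed distribution, robustness forces the odds ratio form. For finitely valued variables this is a minimax statement about all estimators, and it determines the nuisance functions too. Of the four sensitivity models of Nguyen, Stuart, Scharfstein and Ogburn, three recover full robustness and one cannot.

## 1 Introduction

When people do not take the treatment they are assigned, interest often turns to effects within principal strata [1]. With one-sided noncompliance the strata are compliers ($C=1$) and noncompliers ($C=0$). Compliance type is seen only in the treatment arm, and the control outcome $Y_0$ only in the control arm. The complier and noncomplier average causal effects therefore depend on an association that is never observed.

Principal ignorability (PI) sets this association to zero given covariates $X$ [2]. It leads to *triply robust* estimators [3, 4]. These use a propensity score, a principal score and an outcome model, and their bias contains only products of errors in different models.

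Since PI cannot be checked, it calls for a sensitivity analysis. Nguyen, Stuart, Scharfstein and Ogburn [4] developed four, indexed by an odds ratio (OR), a generalized odds ratio (GOR), a mean ratio (MR) and a standardized mean difference (SMD). They found a *partial loss of robustness* (their Propositions 7 and 13). All four need a correct principal score model, and three also need a correct outcome model. Squared errors enter the bias, so individual nuisance functions must be estimated faster than $n^{-1/4}$.

Relaxing an untestable assumption thus seems to require more trust in the working models. This paper asks whether it must.

### 1.1 Our contribution

The starting point is that once PI fails, the control-arm outcome regression is no longer just an outcome model. It is a mixture whose weight is the principal score. We instead model compliance given $(X,Y_0)$, and $Y_0$ given $(X,C)$. There are three results.

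1. **Odds ratio models lose no robustness** (Proposition 4). For any bounded function of the variables revealed in the two arms, we construct an estimator with error $O_p(n^{-1/2}+r_er_a+r_er_b+r_ar_b)$. Here $r_e$ is the propensity score error, and $r_a,r_b$ are the rates at which the two conditional models could be learned if both variables were observed. We prove that the nuisance estimates are accurate enough for this, rather than assume it.

2. **The odds ratio form is necessary** (Propositions 5 and 6). We prove this for estimating functions on general spaces, and for all estimators on finite spaces.

3. **The four models of [4] are settled** (Proposition 7). The OR, GOR and MR analyses can be made triply robust. The SMD analysis cannot.

### 1.2 Related work

The loss of robustness recurs across this literature. The sensitivity analysis for PI in Jiang, Yang and Ding [3] needs a correct principal score model. So do the odds ratio analysis for monotonicity of Tong et al. [5] and the copula analysis for continuous strata of Lu, Jiang and Ding [6]. Recent papers derive sharp bounds under PI violation [7, 8]. The robust estimators of Park, Lu and Yang [8] again need consistent principal scores, and their remainder contains the squared principal score error. The copula estimator of He and Li [9] has squared errors in both margins.

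Odds ratio sensitivity models are not new. Gilbert, Bosch and Hudgens [10] used them for principal strata, and Jemiai et al. [11] estimated their intercept without an outcome distribution model in randomized trials. They are the Schrödinger, or Sinkhorn, couplings [12, 13], recently used for statistical matching and treatment effect distributions [14, 15].

The closest methodological idea is due to Chen [16] and Tchetgen Tchetgen, Robins and Rotnitzky [17]. They obtain double robustness from the same pair of conditional models when both variables are observed and the odds ratio is unknown. We use their doubly centered residual in the opposite situation. Related accounts of double robustness, including tilted missing data models, are in [18, 19]. The additive projection below appears in Bickel, Ritov and Wellner [20]. Our loss is the semi-dual objective of entropic transport [21], and related moment equations appear in data fusion [22].

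Our lower bounds use the structure-agnostic framework [23, 24], with the arguments of [25, 26]. Fienberg and Gilbert [27] showed that $2\times2$ tables with a fixed odds ratio form a doubly ruled surface. Lemma 4 is an elementary rigidity statement of a kind familiar in projective geometry [28].

Section 2 gives the setting, Section 3 the estimator, and Section 4 the converses. Section 5 returns to the models of [4], and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Setting, estimands, and identification

### 2.1 Setting and standard assumptions

Let $X$ be baseline covariates and $Z$ the binary assignment. Each person has a variable $U$ revealed under treatment and a variable $V$ revealed under control. All variables take values in standard Borel spaces. We observe $n$ independent copies of $O$, and assume:

- **A0 (consistency):** $O=(X,Z,U)$ if $Z=1$, and $O=(X,Z,V)$ if $Z=0$.
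- **A1 (assignment ignorability):** $Z\perp\!\!\!\perp(U,V)\mid X$.
- **A2 (positivity):** $\kappa\le e(X):=\mathrm P(Z=1\mid X)\le1-\kappa$ for some $\kappa>0$.

The estimand is $\theta=\mathrm E[h(X,U,V)]$ for a known bounded function $h$.

*One-sided noncompliance* has $U=C$ and $V=Y_0$. The treatment arm also reveals $Y_1$, and A1 is understood to include it. The principal causal effects are
$$\Delta_c=\frac{\nu_{1c}-\nu_{0c}}{\mathrm P(C=c)},\qquad \nu_{zc}=\mathrm E[\mathrm I(C=c)Y_z].$$
Only $\nu_{0c}$ needs a further assumption. Write $\pi(X)=\mathrm P(C=1\mid X)$, $\mu_0(X)=\mathrm E[Y_0\mid X]$ and $\mu_{zc}(X)=\mathrm E[Y_z\mid X,C=c]$. Let $F_{0c}$ be the law of $Y_0$ given $X$ and $C=c$.

*Two-sided noncompliance*, or any intermediate variable $S$, has $U=(S_1,Y_1)$ and $V=(S_0,Y_0)$. The effect in a stratum of positive probability is a ratio of two estimands $\theta$. The *probability of benefit* has $U=Y_1$, $V=Y_0$ and $h=\mathrm I(U>V)$.

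### 2.2 The sensitivity assumption

The sensitivity parameter is a joint law $\Lambda_x$ for $(U,V)$. Only its odds ratios matter.

- **A3 (odds ratio model):** for unknown bounded functions $a$ and $b$, the law of $(U,V)$ given $X=x$ is
$$Q_x(du,dv)\propto e^{a(x,u)+b(x,v)}\Lambda_x(du,dv).$$
- **A4 (overlap):** $\Lambda_x(dv\mid u)\ge\kappa\,\omega_x(dv)$ for all $u$ and some probability measure $\omega_x$.

Under A3, *the law of $U$ given $(X,V)$ involves only $a$, and the law of $V$ given $(X,U)$ involves only $b$*. A4 holds if $\Lambda_x$ has a uniformly bounded log density with respect to a product measure.

For one-sided noncompliance, take $\Lambda$ to have density proportional to $e^{ck(y)}$, with $k$ bounded. Writing $a(X)$ for $a(X,1)-a(X,0)$, A3 becomes
$$\operatorname{logit}\mathrm P(C=1\mid X,Y_0)=a(X)+k(Y_0),\qquad F_{01}(dy)\propto e^{k(y)}F_{00}(dy).\tag{1}$$
Here $b$ encodes $F_{00}$. The case $k=0$ is PI. For a binary outcome, $k(y)=y\log\rho$ is the OR model of [4].

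For two-sided noncompliance, one can use a log density $k_Ss_1s_0+k_1s_0y_1+k_0s_1y_0$. Setting $k_1=k_0=0$ gives the estimands of [5], and other values relax PI. Monotonicity is imposed by multiplying the density by $\mathrm I(s_1\ge s_0)$. For binary $S$, A4 then holds with $\omega_x$ concentrated on $s_0=0$.

We center $a$ and $b$ to have mean zero under each $\Lambda_x$, and let $M$ bound both. A *candidate* for $a$ or $b$ is any such centered function bounded by $M$. Let $|s|_x$ be the $L^2(\Lambda_x)$ norm of $s$, and let $\|s\|^2=\mathrm E|s|_X^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$, $M$ and $\sup|h|$.

**Proposition 1 (Identification).** *Under A0–A4, the observed distribution determines $a$, $b$ and $\theta$.*

This is classical, and follows from Lemma 1(iii). The model also fits any observed margins in the following sense. If $\Lambda_x$ has a bounded log density with respect to the product of its margins, then any two laws with bounded log densities with respect to those margins have a coupling of the form A3 [12, 13]. In particular, tilting does identify the effects for continuous outcomes, contrary to Remark 3 of [4].

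## 3 Triply robust sensitivity analysis

Proofs for this section are in Appendix B.

### 3.1 The influence function and its bias

Call $s=s_1(X,U)+s_0(X,V)$ *additive*. Its mean can be estimated one arm at a time. Given a working propensity score $\tilde e\in[\kappa,1-\kappa]$ and a working law $\tilde Q$ with expectation $\tilde{\mathrm E}$, define
$$\Phi(s;\tilde e,\tilde Q)=\frac{Z}{\tilde e}\{s_1-\tilde{\mathrm E}[s_1\mid X]\}+\frac{1-Z}{1-\tilde e}\{s_0-\tilde{\mathrm E}[s_0\mid X]\}+\tilde{\mathrm E}[s\mid X].$$
This is a function of the observed data.

Let $\tilde Q$ be the law in A3 for candidates $\tilde a,\tilde b$. Let $\tilde h$ be the least squares projection of $h$ on additive functions under $\tilde Q$. It exists and is bounded by Lemma 1(i). Put $\tilde\phi=\Phi(\tilde h;\tilde e,\tilde Q)$, and write $\phi$ for its value at the truth.

**Proposition 2 (No squared errors).** *Under A0–A4, for all candidates $\tilde a,\tilde b$,*
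$$\mathrm E[\tilde h-h\mid X]=\frac{\tilde{\mathrm E}\big[(\tilde h-h)(e^{a-\tilde a}-1)(e^{b-\tilde b}-1)\mid X\big]}{\tilde{\mathrm E}\big[e^{a-\tilde a+b-\tilde b}\mid X\big]},\tag{2}$$
$$|\mathrm E\tilde\phi-\theta|\lesssim\|\tilde e-e\|\,\|\tilde a-a\|+\|\tilde e-e\|\,\|\tilde b-b\|+\|\tilde a-a\|\,\|\tilde b-b\|.\tag{3}$$
*The efficient influence function of $\theta$ is $\phi-\theta$.*

For one-sided noncompliance and $h=CY_0$, the projection is explicit. With $\tilde p(y)=\operatorname{expit}\{\tilde a(X)+k(y)\}$,
$$\tilde h=\tilde t\,C+\tilde p(Y_0)(Y_0-\tilde t),\qquad\tilde t=\frac{\int y\,\tilde p\,d\tilde F_{00}}{\int\tilde p\,d\tilde F_{00}}.\tag{4}$$
Indeed, under $\tilde Q$ the residual $\{C-\tilde p(Y_0)\}(Y_0-\tilde t)$ has mean zero given $Y_0$ and given $C=0$, hence also given $C=1$. The bias (2) is then
$$(1-\pi)\,(1-e^{a-\tilde a})\int\tilde p(y)(y-\tilde t)\,(F_{00}-\tilde F_{00})(dy).$$
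It vanishes when the noncomplier outcome model is right, however wrong the compliance model is.

### 3.2 Estimation

Proposition 2 is useful only if $a$ can be learned without knowing $b$, and conversely. This is not automatic, since each observed margin depends on both. Consider the negative conditional log likelihoods
$$\ell_{a'}=-a'(X,U)+\log\mathrm E_\Lambda[e^{a'}\mid X,V],\qquad\ell_{b'}=-b'(X,V)+\log\mathrm E_\Lambda[e^{b'}\mid X,U].$$

**Proposition 3 (Separable likelihoods).** *Both losses are additive. Under A3–A4, for all candidates,*
$$\mathrm E[\ell_{a'}-\ell_a]\asymp\|a'-a\|^2,\qquad\mathrm E[\ell_{b'}-\ell_b]\asymp\|b'-b\|^2.$$

In model (1), the first loss is $-Ca'(X)+\log\{1+e^{a'(X)+k(Y_0)}\}$, up to a term free of $a'$. This is logistic regression with an offset. Its first term can be evaluated in the treatment arm and its second in the control arm.

Choose finite classes $\mathcal A$ and $\mathcal B$ of candidates, which may depend on $n$. Split the sample into three equal folds.

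1. On fold 1, obtain any estimate $\hat e\in[\kappa,1-\kappa]$. Obtain a pilot law $\bar Q$ by maximizing the observed-data likelihood over $\mathcal A\times\mathcal B$.
2. On fold 2, let $\hat a$ minimize the average of $\Phi(\ell_{a'};\hat e,\bar Q)$ over $\mathcal A$. Obtain $\hat b\in\mathcal B$ in the same way.
3. On fold 3, average $\tilde\phi$ evaluated at $(\hat e,\hat a,\hat b)$.

Rotate the folds and average the three results to get $\hat\theta$.

Say that $r\ge n^{-1/2}$ is a *rate* for $\mathcal A$ if
$$\min_{a'\in\mathcal A}\|a'-a\|\le r,\qquad\log\#\{a'\in\mathcal A:\|a'-a\|\le t\}\le nrt\quad\text{for all }t\ge r,\tag{5}$$
and likewise for $\mathcal B$. This is the usual balance of approximation error and complexity. Every class has the rate $\min_{\mathcal A}\|a'-a\|+\{(1+\log|\mathcal A|)/n\}^{1/2}$. A grid of mesh $n^{-1/2}$ in a bounded finite-dimensional linear model has rate $O(n^{-1/2})$ if the model is correct, and $O(1)$ otherwise.

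**Proposition 4 (Triple robustness).** *Assume A0–A4. Let $r_a$ and $r_b$ be rates for $\mathcal A$ and $\mathcal B$, and let $\|\hat e-e\|=O_p(r_e)$. Put*
$$R_n=r_er_a+r_er_b+r_ar_b.$$

*(i) We have $\hat\theta-\theta=O_p(n^{-1/2}+R_n)$. In particular, $\hat\theta$ is $\sqrt n$-consistent if any two of three parametric models for $e$, $a$ and $b$ are correct.*

*(ii) If $r_e,r_a,r_b\to0$ and $R_n=o(n^{-1/2})$, then*
$$\hat\theta=\frac1n\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2}).$$
*Thus $\hat\theta$ is asymptotically normal and efficient. The sample variance of the fitted values of $\phi$ is consistent for $\operatorname{var}\phi$.*

For one-sided noncompliance, use this estimator for $\nu_{0c}$ and $\mathrm P(C=c)$. Estimate $\nu_{1c}$ as in [4], by the cross-fitted average of
$$\frac Z{\hat e}\{\mathrm I(C=c)Y_1-\hat\pi_c\hat\mu_{1c}\}+\hat\pi_c\hat\mu_{1c},$$
where $\hat\pi_c(X)$ is the probability of $C=c$ implied by $(\hat a,\hat b)$. Combine the three estimates into $\hat\Delta_c$.

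**Corollary 1 (Complier and noncomplier effects).** *Suppose also that the outcomes and $\hat\mu_{1c}$ are bounded, and that $\|\hat\mu_{1c}-\mu_{1c}\|=O_p(r_\mu)$. Then*
$$\hat\Delta_c-\Delta_c=O_p(n^{-1/2}+R_n+r_er_\mu).$$
*The estimator is efficient if all four rates vanish and $R_n+r_er_\mu=o(n^{-1/2})$.*

So it suffices to model $(e,a)$, or $(e,b)$, or $(a,b,\mu_{1c})$ correctly. These are the conditions that [4] obtains *under PI* (Propositions 4 and 12), with $(a,b)$ in place of $(\pi,\mu_0)$. They now hold at every value of the sensitivity parameter.

*Remark 1 (Size of the gain).* Consider a randomized trial with a binary outcome and $X\in[0,1]^d$. Let $a$ and $b$ have Hölder smoothness $s_a$ and $s_b$. Nets in Hölder balls have rates $n^{-s/(2s+d)}$, so $\hat\theta$ is efficient if $s_as_b>d^2/4$. For $\rho\ne1$, both $\pi$ and $\mu_0$ are in general only $\min(s_a,s_b)$-smooth. This minimum may be arbitrarily small, whereas the $n^{-1/4}$ conditions need it to exceed $d/2$.

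*Remark 2 (Varying the sensitivity parameter).* A working model need not be right at every $\Lambda$. If the range examined contains the true $\Lambda$, the union of the confidence intervals has at least nominal asymptotic coverage provided the conditions of (ii) hold at that one value.

## 4 Only odds ratio models are robust

Proofs for this section are in Appendix C. It suffices to consider a randomized trial, where the question is robustness with respect to the two remaining nuisance functions.

### 4.1 Estimating functions, on general spaces

Fix a covariate value. Consider any family $\{Q_{\alpha,\beta}\}$ of laws for $(U,V)$, where $\alpha$ and $\beta$ range independently over arbitrary sets. Each variable has at least two possible values. Call the family *anchored* if:

- for each $u$, some $\alpha_u$ makes $U=u$ almost surely, whatever $\beta$ is;
- for each $v$, some $\beta_v$ makes $V=v$ almost surely, whatever $\alpha$ is.

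This expresses that $\alpha$ is a model for $U$ and $\beta$ a model for $V$. PI is anchored, with the two margins as nuisances.

In a trial, the conditional mean of any statistic of $O$ is the mean of an additive function. So call $h$ *doubly robust* if, for each working pair $(\alpha',\beta')$, there are bounded $f,g$ with
$$\mathrm E_{\alpha,\beta}[f(U)+g(V)]=\mathrm E_{\alpha,\beta}[h(U,V)]\quad\text{whenever }\alpha=\alpha'\text{ or }\beta=\beta'.\tag{6}$$

**Proposition 5 (Robustness fixes the odds ratio).** *Let the family be anchored.*

*(i) If every bounded $h$ is doubly robust, then the law of $U$ given $V$ depends only on $\alpha$, and that of $V$ given $U$ only on $\beta$. Hence $dQ_{\alpha,\beta}/dQ_{\alpha',\beta'}$ has the form $e^{a(u)+b(v)}$ whenever $Q_{\alpha,\beta}$, $Q_{\alpha,\beta'}$ and $Q_{\alpha',\beta'}$ have the same null sets.*

*(ii) Let $(U,V)=(C,Y_0)$ with $Y_0$ bounded, and assume only that $h=CY_0$ is doubly robust. Suppose that for each $y\ne y'$, some $\beta$ gives $Y_0$ support exactly $\{y,y'\}$ under both $\alpha_0$ and $\alpha_1$. Then there is one function $k$ such that, throughout the family, $\mathrm E[CY_0]$ is the value that model (1) assigns to the margins.*

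In (ii) the intercept may be $\pm\infty$. No smoothness or dimension condition is used in either part.

### 4.2 All estimators, on finite spaces

We now drop anchoring and variation independence, and allow any estimator. Let $U$ and $V$ take $I\ge2$ and $J\ge2$ values. Let $\mathcal M$ be the set of pairs $m$ of strictly positive marginal distributions.

A *sensitivity rule* is a smooth map assigning to each $m\in\mathcal M$ a probability table $Q(m)$ with those margins. A *parametrization* is a smooth diffeomorphism $m\mapsto w=(\alpha,\beta)$ from $\mathcal M$ onto an open subset of $\mathbb R^{I-1}\times\mathbb R^{J-1}$. The two blocks have the same dimensions as the PI nuisances, but each may depend on both margins.

Suppose a preliminary fit $w_0=(\alpha^0,\beta^0)$ has errors at most $\varepsilon$ and $\delta$. Precisely, let $X$ be uniform on $[0,1]$, let $e=1/2$, and let $w(x)$ be any measurable function with
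$$|\alpha(x)-\alpha^0|\le\varepsilon,\qquad|\beta(x)-\beta^0|\le\delta.$$
Let $\mathcal R_n(\varepsilon,\delta)$ be the minimax mean absolute error, summed over cells, for estimating the table $\mathrm E[Q(m(X))]$ over this class.

**Proposition 6 (Dichotomy).** *For every sensitivity rule and parametrization, exactly one of the following holds. The bounds are for all $n$ and all sufficiently small $\varepsilon,\delta>0$, with positive constants $c_1,c_2$ that may depend on $w_0$.*

*(i) The rule is the odds ratio model for one fixed positive table $\Lambda$. Also $\alpha$ is a one-to-one function of $a$, and $\beta$ of $b$, after possibly exchanging the blocks if $I=J$. In this case, at every $w_0$,*
$$c_1\varepsilon\delta\le\mathcal R_n(\varepsilon,\delta)\le c_2(\varepsilon\delta+n^{-1/2}).$$

*(ii) At some $w_0$, either $\mathcal R_n(\varepsilon,\delta)\ge c_1\min(\varepsilon,\delta^3)$ or $\mathcal R_n(\varepsilon,\delta)\ge c_1\min(\varepsilon^3,\delta)$.*

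For example, errors $\varepsilon=n^{-0.45}$ and $\delta=n^{-0.1}$ permit $\sqrt n$-consistency in case (i). Under the first bound in (ii), no estimator improves on $n^{-0.3}$.

**Corollary 2.**

*(a) No parametrization satisfies (i) for two different rules. In particular, the observed margins are robust nuisance functions only under independence.*

*(b) If $\max(I,J)\ge3$, a rule that applies a fixed smooth copula to the marginal distribution functions falls under (ii) for every parametrization, unless it is the independence rule.*

Part (a) explains the finding of [4]. That paper keeps the PI nuisance functions, which avoids refitting at each value of the sensitivity parameter. No estimator has a product error bound in those functions, so refitting is necessary for robustness. Part (b) applies to the joint distributions in the ordinal copula models of [9].

## 5 The four mean-based sensitivity models

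The models of [4] relate $\mu_{01}$ to $\mu_{00}$. The OR model fixes their odds ratio at $\rho$. The GOR model does so after rescaling the outcome to $[0,1]$. The MR model sets $\mu_{01}=\rho\mu_{00}$. The SMD model sets $\mu_{01}-\mu_{00}$ to $\eta$ times a common within-stratum standard deviation. We take outcomes to be bounded, and constants may now depend on that bound and on $\rho$.

**Proposition 7 (Mean-based models).**

*(i) The conclusions of Proposition 4 and Corollary 1 hold for $\nu_{0c}$ and $\Delta_c$ in the OR, GOR and MR models, using the estimators in Appendix D and the following nuisance functions, assumed bounded. Only conditional means are modeled.*

| Model | $a(X)$ | $b(X)$ |
|---|---|---|
| OR, GOR (outcome in $[0,1]$) | $\operatorname{logit}\pi-\log\{1+(\rho-1)\mu_{00}\}$ | $\operatorname{logit}\mu_{00}$ |
| MR | $\pi$ | $\mu_{00}$ |

*(ii) Consider the SMD model with $\eta\ne0$. Take any smooth reparametrization of its nuisances $(\pi,\mu_0,\operatorname{var}(Y_0\mid X))$ into a scalar $\alpha$ and a two-dimensional $\beta$. At every point with $0<\pi<1$ and positive variance, the minimax error for $\nu_{01}$ is at least $c_1\min(\varepsilon,\delta^2)$, for all $n$ and small $\varepsilon,\delta$.*

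Part (i) does not conflict with Section 4. As [4] points out, the GOR and MR models can contradict the observed outcome distribution, so they are not compatible with all margins.

## 6 Discussion

A sensitivity analysis can be as robust as the PI analysis it accompanies. The departure from PI should be expressed as an odds ratio function, and each variable should be modeled given the other. Section 4 shows that both choices are forced if the model is to fit every observed distribution.

The results have limits. Proposition 4 assumes bounded log density ratios and uses minimization over finite classes. For continuous outcomes it needs a conditional density model, unless a model from Section 5 is used. When one parametric model is wrong, it gives $\sqrt n$-consistency but does not justify the variance estimate of part (ii).

Proposition 6 fixes the dimensions of the two blocks and concerns the whole table. Its lower bounds assume that nothing is known about the nuisance functions beyond the accuracy of the fits. We have not studied finite-sample performance, and the choice of a plausible range of odds ratios remains a subject-matter question.

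# APPENDIX

## A Some lemmas

In Lemma 1 we fix $x$ and drop it from the notation. Let $Q'$ be the law for candidates $(a',b')$. Let $q'$, $q'_U$ and $q'_V$ be its joint and marginal densities with respect to $\Lambda$ and its margins. All three are bounded above and away from zero. Primes on expectations and variances refer to $Q'$.

**Lemma 1 (Additive functions).** *Assume A4.*

*(i) Let $\psi_1(U)$ and $\psi_0(V)$ be bounded, with the same $Q'$-mean. There are $f(U)$ and $g(V)$, bounded by a constant times $\sup|\psi_1|+\sup|\psi_0|$, such that $\mathrm E'[f+g\mid U]=\psi_1$ and $\mathrm E'[f+g\mid V]=\psi_0$.*

*(ii) For square-integrable $f(U)$ and $g(V)$,*
$$\mathrm E'\operatorname{var}'(f\mid V)\asymp\operatorname{var}_\Lambda f,\qquad\mathrm E'\operatorname{var}'(g\mid U)\asymp\operatorname{var}_\Lambda g,\qquad\operatorname{var}'(f+g)\asymp\operatorname{var}_\Lambda f+\operatorname{var}_\Lambda g.$$

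*(iii) For two pairs of candidates,*
$$|q'-q''|\lesssim|a'-a''|+|b'-b''|\asymp|q'_U-q''_U|+|q'_V-q''_V|.$$

**Lemma 2 (Minimizing a biased loss).** *Let $\mathcal G$ be finite. Let $d:\mathcal G\to[0,\infty)$ satisfy (5), in place of the distance to $a$, with rate $r$. Let $D_\tau(O)$, $\tau\in\mathcal G$, be uniformly bounded. Suppose that for some $\zeta\ge0$ and $c_1,c_2>0$, with $d=d(\tau)$,*
$$\mathrm ED_\tau^2\le c_2d^2,\qquad c_1d^2-c_2\zeta d\le\mathrm ED_\tau\le c_2d^2+c_2\zeta d.$$
*If $\hat\tau$ minimizes the average of $D_\tau$ over one fold, then $d(\hat\tau)=O_p(r+\zeta)$, uniformly given the constants.*

**Lemma 3 (Lower bound).** *Consider the experiment of Section 4.2, with blocks of any positive dimensions. Suppose $w\mapsto m$ is a smooth diffeomorphism near $w_0$, and the law of the data given $X$ is affine in $m$. Let the target be $\mathrm E\gamma(w(X))$ with $\gamma$ smooth. Let $L_0$ be the affine function of $m$ tangent to $\gamma$ at $w_0$.*

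*Suppose $\gamma-L_0(m)$ has a nonzero derivative at $w_0$, of order $i$ along a direction in $\alpha$ and order $j$ along a direction in $\beta$. Then the minimax mean absolute error is at least $c_1\min(\varepsilon,\delta,\varepsilon^i\delta^j)$, for all $n$ and small $\varepsilon,\delta$.*

In Lemma 4, subscripts $i,i'$ denote partial derivatives in $\alpha$, and $j$ those in $\beta$.

**Lemma 4 (Rigidity).** *Let $\mathcal W\subset\mathbb R^{I-1}\times\mathbb R^{J-1}$ be open and connected. Let $\Psi:\mathcal W\to\mathbb R^{IJ}$ be smooth, with values spanning $\mathbb R^{IJ}$. Suppose that at every point the vectors $\Psi,\Psi_i,\Psi_j$ are independent, and that their span $T$ contains all second and third derivatives in $\alpha$ alone and in $\beta$ alone. Then:*

*(i) The vectors $\Psi,\Psi_i,\Psi_j,\Psi_{ij}$ form a basis at every point.*

*(ii) There is a linear isomorphism $B$ from the $I\times J$ matrices to $\mathbb R^{IJ}$ such that $\Sigma=B\{\text{matrices of rank}\le1\}$ contains $\mathcal S=\operatorname{span}(\Psi,\Psi_i)$ and $\mathcal T=\operatorname{span}(\Psi,\Psi_j)$ at every point.*

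**Proof of Lemma 1.** *Part (i).* Put $Ag=\mathrm E'[g\mid U]$ and $A^*f=\mathrm E'[f\mid V]$. By A4, $Q'(dv\mid u)\ge\kappa'\omega(dv)$ with $\kappa'=\kappa e^{-2M}$. So $A$ multiplies the oscillation of a function by at most $1-\kappa'$, while $A^*$ does not increase it.

The function $f_0=\psi_1-A\psi_0$ has mean zero, and so does each $(AA^*)^lf_0$. The supremum norm of the latter is therefore at most $(1-\kappa')^l\operatorname{osc}f_0$. Set
$$f=\sum_{l\ge0}(AA^*)^lf_0,\qquad g=\psi_0-A^*f.$$
Then $A^*f+g=\psi_0$ and $f+Ag=f_0+A\psi_0=\psi_1$. The series is jointly measurable in $x$. Taking $\psi_1=\mathrm E'[h\mid U]$ and $\psi_0=\mathrm E'[h\mid V]$ gives the additive projection of $h$.

*Part (ii).* Each left side is a minimal squared $L^2$ distance, so replacing $Q'$ by $\Lambda$ changes it by a bounded factor. By A4,
$$|f+g|^2\ge\kappa\iint\{f(u)+g(v)\}^2\Lambda(du)\,\omega(dv)\ge\kappa\operatorname{var}_\Lambda f.$$
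The triangle inequality then gives $(\operatorname{var}_\Lambda g)^{1/2}\le(1+\kappa^{-1/2})|f+g|$. Minimizing over $g$, over $f$, or over an added constant gives the three lower bounds. The upper bounds are immediate.

*Part (iii).* Put $f=a'-a''$ and $g=b'-b''$. The exponential is Lipschitz on bounded sets, so $|q'-q''|\lesssim|f|+|g|$. Taking margins does not increase the norm. Conversely, let $Q_t$ be the law at $(a''+tf,b''+tg)$. By (ii),
$$\mathrm E_\Lambda[f(q'_U-q''_U)+g(q'_V-q''_V)]=\int_0^1\operatorname{var}_{Q_t}(f+g)\,dt\gtrsim|f|^2+|g|^2.$$
Apply Cauchy–Schwarz to the left side. ∎

**Proof of Lemma 2.** Let $R=r+\zeta$. At an element with $d\le r$, Chebyshev's inequality shows that the average of $D_\tau$ is $O(R^2)+O_p(r/\sqrt n)=O_p(R^2)$.

Suppose $lR<d(\tau)\le(l+1)R$ with $l$ large. Then $\mathrm ED_\tau\ge c_1l^2R^2/2$ and $\mathrm ED_\tau^2\le4c_2l^2R^2$. By Bernstein's inequality, the average falls below $c_1l^2R^2/4$ with probability at most $\exp(-c_3nl^2R^2)$. There are at most $\exp\{(l+1)nR^2\}$ such elements. Since $nR^2\ge1$, the union bound over $l\ge l_0$ tends to zero as $l_0\to\infty$. So with probability approaching one as $l_0$ grows, no element with $d>l_0R$ is the minimizer. ∎

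**Proof of Lemma 3.** Let $\mathcal D$ be the product of the two closed balls around $w_0$. Put
$$\mathcal E=\inf_{L\text{ affine}}\sup_{\mathcal D}|\gamma-L(m)|.$$

*Part 1: the minimax error is at least $\mathcal E$.* By the Hahn–Banach and Riesz theorems, there are probability measures $\lambda_\pm$ on $\mathcal D$ with equal means of $m$, whose means $\theta_\pm$ of $\gamma$ differ by $2\mathcal E$. Divide $[0,1]$ into $K$ equal cells. Under prior $\pm$, draw the value of $w$ on each cell independently from $\lambda_\pm$. The target is then within $\sup_{\mathcal D}|\gamma|/\sqrt K$ of $\theta_\pm$ in mean.

With probability at least $1-n^2/K$, no two observations share a cell. On that event the data have the same law under both priors, because each observation's law is affine in $m$. The two Bayes risks of any estimator therefore sum to at least
$$2\mathcal E(1-n^2/K)-2\sup_{\mathcal D}|\gamma|/\sqrt K.$$
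Let $K\to\infty$.

*Part 2: bounding $\mathcal E$.* By continuity, there are $\eta_0>0$ and a neighborhood of $w_0$ with the following property. For every $L$ with $|\nabla L-\nabla L_0|\le\eta_0$, the stated derivative of $\gamma-L(m)$ keeps its sign and stays away from zero there. The corresponding finite difference within $\mathcal D$ is then at least a constant times $\varepsilon^i\delta^j$ in absolute value. It is also at most $2^{i+j}\sup_{\mathcal D}|\gamma-L(m)|$.

For any other $L$, consider the ball of radius $s=\min(\varepsilon,\delta)$ around $w_0$. Its image under $m$ contains a ball of radius proportional to $s$. So $(L-L_0)(m)$ oscillates on it by at least a constant times $\eta_0s$, while $\gamma-L_0(m)=O(s^2)$. For small $s$, $\sup_{\mathcal D}|\gamma-L(m)|$ is thus at least a constant times $s$. ∎

**Proof of Lemma 4.** *Part 1: the basis.* Pure second derivatives are combinations of $\Psi,\Psi_i,\Psi_j$ with smooth coefficients. Differentiating these relations in the other block shows that every first derivative of $\Psi_{ij}$ is a smooth combination of the $IJ$ vectors listed in (i). Those vectors therefore satisfy a linear differential system along any smooth path.

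A linear form that annihilates them at one point does so everywhere. It then annihilates all values of $\Psi$, so it is zero. This proves (i).

*Part 2: two families of linear spaces.* Write $\Psi_{ii'}=\sum_j\Gamma^j\Psi_j$ modulo $\mathcal S$, and differentiate in $\alpha_1$. This gives $\sum_j\Gamma^j\Psi_{1j}\in T$, so $\Gamma=0$ by (i).

Thus $\mathcal S$ is closed under differentiation in $\alpha$, and on a small product of balls it depends only on $\beta$. As $\alpha$ varies, the multiples of $\Psi(\alpha,\beta)$ fill an open subset of the $I$-dimensional space $\mathcal S(\beta)$. The symmetric statements hold for $\mathcal T(\alpha)$.

*Part 3: the local form.* At the center of the $\beta$ ball, choose $\alpha^1,\dots,\alpha^I$ so that the vectors $\Psi(\alpha^l,\beta)$ form a basis of $\mathcal S(\beta)$. Choose $\alpha^*$ with
$$\Psi(\alpha^*,\beta)=\sum_lc_l(\beta)\Psi(\alpha^l,\beta),\qquad\text{all }c_l(\beta)\ne0.$$
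Shrink the $\beta$ ball so that both properties hold throughout it.

The sum of the spaces $\mathcal T(\alpha^l)$ contains all local values of $\Psi$, hence all its derivatives. By (i) it is $\mathbb R^{IJ}$, and by dimension the sum is direct. Let $P_l$ be the associated projections. Since $P_l\Psi(\alpha^*,\beta)=c_l(\beta)\Psi(\alpha^l,\beta)$, each $P_l$ maps $\mathcal T(\alpha^*)$ onto $\mathcal T(\alpha^l)$. So
$$B(s\otimes t)=\sum_ls_lP_lt,\qquad s\in\mathbb R^I,\ t\in\mathcal T(\alpha^*)\cong\mathbb R^J,$$
is an isomorphism, and $\mathcal S(\beta)=B(\mathbb R^I\otimes\Psi(\alpha^*,\beta))\subset\Sigma$.

The set $\Sigma$ is defined by homogeneous quadratic equations, the $2\times2$ minors. It contains an open subset of each $\mathcal T(\alpha)$, and hence all of $\mathcal T(\alpha)$.

*Part 4: the global form.* Suppose a homogeneous polynomial vanishes on the values of $\Psi$ over a nonempty open subset of this neighborhood. It then vanishes on $\mathcal S(\beta)$ for an open set of $\beta$. So it vanishes at $B(s\otimes t)$ for all $s$ and an open set of $t$, and hence on $\Sigma$. Overlapping neighborhoods therefore give the same $\Sigma$. Connectedness finishes the proof. ∎

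## B Proofs for Section 3

By A0–A2, for any additive $s$,
$$\mathrm E[\Phi(s;\tilde e,\tilde Q)-s\mid X]=\Big(\frac e{\tilde e}-1\Big)(\mathrm E-\tilde{\mathrm E})[s_1\mid X]+\Big(\frac{1-e}{1-\tilde e}-1\Big)(\mathrm E-\tilde{\mathrm E})[s_0\mid X].$$
Hence
$$\big|\mathrm E[\Phi(s;\tilde e,\tilde Q)-s\mid X]\big|\lesssim|\tilde e-e|\,|\tilde q-q|_X\,(|s_1|_X+|s_0|_X).\tag{7}$$

**Proof of Proposition 2.** The density of $Q$ with respect to $\tilde Q$ is proportional to $e^{a-\tilde a}e^{b-\tilde b}$. This product differs from $(e^{a-\tilde a}-1)(e^{b-\tilde b}-1)$ by an additive function. Under $\tilde Q$, the residual $\tilde h-h$ is orthogonal to additive functions given $X$. This proves (2).

The right side of (2) is $\lesssim|\tilde a-a|_X|\tilde b-b|_X$ in absolute value. Adding (7) with $s=\tilde h$, and using Lemma 1(iii) and Cauchy–Schwarz, gives (3).

For efficiency, perturb the laws of $X$ and of $Z$ given $X$ with bounded scores. Perturb $(a,b)$ to $(a+tf,b+tg)$ with $f,g$ bounded, enlarging $M$ if needed. With $s=f+g$, the latter perturbation has observed-data score
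$$Z\,\mathrm E[s\mid X,U]+(1-Z)\,\mathrm E[s\mid X,V]-\mathrm E[s\mid X].$$
By Lemma 1(i), this can be any $Z\psi_1+(1-Z)\psi_0$ with $\psi_1,\psi_0$ bounded and conditionally centered. The tangent space thus contains all mean-zero square-integrable functions.

Apply (3) under the perturbed law, with the unperturbed nuisances as working values. It gives $\mathrm E_t\phi-\theta_t=O(t^2)$. So $\phi-\theta$ is a gradient, and it is the only one. ∎

**Proof of Proposition 3.** Additivity is clear from the definition. The loss $\ell_{a'}$ is minus the log density of $U$ given $(X,V)$ under $a'$, with respect to $\Lambda_X(du\mid V)$. Taylor's formula along $a_t=a+t(a'-a)$ gives
$$\mathrm E[\ell_{a'}-\ell_a\mid X,V]=\int_0^1(1-t)\operatorname{var}_{a_t}(a'-a\mid X,V)\,dt.$$
The laws of $V$ under $(a,b)$ and $(a_t,b)$ have a density ratio bounded above and below. So Lemma 1(ii) gives the claim. The argument for $b$ is the same. ∎

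**Proof of Proposition 4.** It suffices to treat one rotation.

*Part 1: the pilot.* Let $D$ be the observed-data negative log likelihood at $(a',b')$ minus that at $(a,b)$. Put $d=\|a'-a\|+\|b'-b\|$. For densities bounded above and below, Kullback–Leibler divergence is comparable to squared $L^2$ distance. So A2 and Lemma 1(iii) give $\mathrm ED\asymp d^2$ and $\mathrm ED^2\lesssim d^2$.

The class $\mathcal A\times\mathcal B$ satisfies (5) with rate $r_a+r_b$. Lemma 2 with $\zeta=0$ gives $\|\bar q-q\|=O_p(r_a+r_b)$.

*Part 2: the separate fits.* Condition on fold 1 and put $D=\Phi(\ell_{a'}-\ell_a;\hat e,\bar Q)$. Both additive components of $\ell_{a'}-\ell_a$ are bounded and have $|\cdot|_X$ norm $\lesssim|a'-a|_X$. Thus $D$ is bounded and $\mathrm ED^2\lesssim\|a'-a\|^2$.

In (7), bound either of the first two factors by a constant, and apply Cauchy–Schwarz to the remaining two. This gives
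$$|\mathrm ED-\mathrm E[\ell_{a'}-\ell_a]|\lesssim\min(\|\hat e-e\|,\|\bar q-q\|)\,\|a'-a\|.$$
Proposition 3 and Lemma 2 now yield
$$\|\hat a-a\|=O_p(r_a+\zeta_n),\qquad\|\hat b-b\|=O_p(r_b+\zeta_n),\qquad\zeta_n=\min(r_e,r_a+r_b).\tag{8}$$

*Part 3: the error bound.* Since $\zeta_n^2\le r_e(r_a+r_b)$,
$$(r_a+\zeta_n)(r_b+\zeta_n)\le r_ar_b+2r_e(r_a+r_b).$$
Also $r_e(r_a+r_b+2\zeta_n)\le3r_e(r_a+r_b)$. By (3) and (8), the bias of the fitted $\hat\phi$ given folds 1 and 2 is $O_p(R_n)$. As $\hat\phi$ is bounded, its average on fold 3 is within $O_p(n^{-1/2})$ of its conditional mean. This proves (i).

*Part 4: asymptotic linearity.* Let $h^*$ and $\hat h$ be the projections of $h$ under $Q$ and $\hat Q$, and put $s=\hat h-h^*$. Their orthogonality relations give
$$\mathrm E[s^2\mid X]=\mathrm E[s(\hat h-h)\mid X]=(\mathrm E-\hat{\mathrm E})[s(\hat h-h)\mid X]\lesssim|s|_X|\hat q-q|_X.$$
So $|s|_X\lesssim|\hat q-q|_X$. By Lemma 1(ii), the same bound holds for the centered components of $s$. Now
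$$\hat\phi-\phi=\Phi(s;\hat e,\hat Q)+\{\Phi(h^*;\hat e,\hat Q)-\Phi(h^*;e,Q)\},$$
so its $L^2$ norm is $\lesssim\|\hat e-e\|+\|\hat q-q\|=o_p(1)$. By Chebyshev's inequality given folds 1 and 2, the centered average of $\hat\phi-\phi$ is $o_p(n^{-1/2})$. With Part 3, this proves the expansion. Boundedness and the same $L^2$ convergence give consistency of the variance estimate. ∎

**Proof of Corollary 1.** The conditional bias of the estimator of $\nu_{1c}$ is
$$\mathrm E\big[(e/\hat e-1)\{\mathrm P(C=c\mid X)\mu_{1c}-\hat\pi_c\hat\mu_{1c}\}\big].$$
By (8) and Lemma 1(iii), this is $O_p\{r_e(r_a+r_b+r_\mu)\}$. Its summand is bounded, and converges in $L^2$ to the uncentered influence function of $\nu_{1c}$ when the rates vanish. Combine this with Proposition 4 by the delta method, noting that $\mathrm P(C=c)>0$. ∎

## C Proofs for Section 4

**Proof of Proposition 5.** *Part (i).* Fix $\beta$, and let $F_u$ be the law of $V$ under $(\alpha_u,\beta)$. Take $h=\mathrm I(U\in A,V\in A')$, a point $u_0\notin A$, and the working pair $(\alpha_{u_0},\beta)$.

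Evaluating (6) at $(\alpha_{u_0},\beta_v)$ gives $f(u_0)+g(v)=0$ for all $v$, so we may take $g=0$. Evaluating at $(\alpha_u,\beta)$ gives $f(u)=\mathrm I(u\in A)F_u(A')$. Hence, for every $\alpha$,
$$Q_{\alpha,\beta}(A\times A')=\mathrm E_{\alpha,\beta}[\mathrm I(U\in A)F_U(A')].$$
The whole space is a disjoint union of two sets $A$ of this kind. So $F_u$ is a conditional law of $V$ given $U=u$ for every $\alpha$. The other conditional law is treated symmetrically.

It follows that $dQ_{\alpha,\beta}/dQ_{\alpha,\beta'}$ is a function of $v$, and $dQ_{\alpha,\beta'}/dQ_{\alpha',\beta'}$ is a function of $u$. Multiply them.

*Part (ii).* Write the additive function in (6) as $tC+g(Y_0)$. Let $p_\alpha(y)$ be $\mathrm P(C=1)$ under $(\alpha,\beta_y)$. Evaluating (6) at $(\alpha',\beta_y)$ gives $g(y)=p_{\alpha'}(y)(y-t)$.

If $\beta'=\beta_{y_0}$, evaluation at $(\alpha_0,\beta')$ and $(\alpha_1,\beta')$ gives $t=y_0$. Therefore, under every $(\alpha,\beta)$ and for every $y_0$,
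$$\mathrm E[CY_0]=y_0\mathrm E[C]+\mathrm E[p_\alpha(Y_0)(Y_0-y_0)].$$
Using two values of $y_0$,
$$\mathrm E[C]=\mathrm E[p_\alpha(Y_0)],\qquad\mathrm E[CY_0]=\mathrm E[Y_0\,p_\alpha(Y_0)].\tag{9}$$

Now fix $y'$. For $y\ne y'$, choose $\beta'$ as in the support condition. Let $s_c,s_c'>0$ be the masses at $y,y'$ under $(\alpha_c,\beta')$. Take any $\alpha'$ and write $p=p_{\alpha'}$. Evaluating (6) at $(\alpha_0,\beta')$ and $(\alpha_1,\beta')$ gives
$$s_0p(y)(y-t)+s_0'p(y')(y'-t)=0,$$
$$s_1\{1-p(y)\}(y-t)+s_1'\{1-p(y')\}(y'-t)=0.$$
The vector $(y-t,y'-t)$ is nonzero, so the determinant vanishes:
$$p(y)\{1-p(y')\}=e^{k(y)}p(y')\{1-p(y)\},\qquad e^{k(y)}:=\frac{s_0's_1}{s_0s_1'}.$$
The function $k$, with $k(y')=0$, does not depend on $\alpha'$. Thus $p_\alpha(y)=\operatorname{expit}\{a+k(y)\}$ with $a=\operatorname{logit}p_\alpha(y')$. Together with (9), this is the claim. ∎

**Proof of Proposition 6.** *Part 1: if (ii) fails, Lemma 4 applies.* Let $\Psi(w)$ be the table at $w$, and apply Lemma 3 to each cell. Since (ii) fails, at every $w_0$ all second and third directional derivatives of $\Psi-L_0(m)$ within one block vanish. By polarization, so do the corresponding partial derivatives. The tangent map $L_0$ takes values in $T$, so these derivatives of $\Psi$ lie in $T$.

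The entries of $\Psi$ sum to one. Its first derivatives have entries summing to zero, and are independent because their margins are. So $\Psi,\Psi_i,\Psi_j$ are independent.

As the margin of $U$ tends to a point mass at $u$, the table tends to one supported on row $u$. The closure of the image of $\Psi$ therefore contains every probability table supported on one row, and likewise on one column. In particular, the image spans $\mathbb R^{IJ}$. Lemma 4 now gives $B$ and $\Sigma$.

*Part 2: the rule is an odds ratio model.* Since $\Sigma$ is defined by homogeneous polynomials, it contains the linear space $\mathcal H_u$ of tables supported on row $u$. It also contains the space $\mathcal V_v$ of tables supported on column $v$.

A linear space of matrices of rank at most one has a common left factor or a common right factor. So it lies in a space $s\otimes\mathbb R^J$ or a space $\mathbb R^I\otimes t$. Distinct spaces of the same type meet only at zero.

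Now $\mathcal H_u\cap\mathcal V_v\ne\{0\}$ and $\dim(\mathcal H_u+\mathcal V_v)=I+J-1>\max(I,J)$. Hence $B^{-1}\mathcal H_u$ and $B^{-1}\mathcal V_v$ have opposite types for all $u,v$. Comparing dimensions, and composing $B$ with transposition if needed when $I=J$, we get
$$B^{-1}\mathcal H_u=s_u\otimes\mathbb R^J,\qquad B^{-1}\mathcal V_v=\mathbb R^I\otimes t_v.$$
So $B(s_u\otimes t_v)$ is supported on cell $(u,v)$, with some value $K_{uv}\ne0$. These tables form a basis, so $(s_u)$ and $(t_v)$ are bases. Thus $\Sigma$ consists of the tables $(K_{uv}\sigma_u\tau_v)$.

Each $Q(m)$ has positive margins, so none of its $\sigma_u,\tau_v$ vanishes, and all its cells are positive. Taking $\Lambda=Q(m_0)$ for any $m_0$ gives the form A3.

*Part 3: the nuisances are $a$ and $b$.* The spaces $\mathcal S,\mathcal T\subset\Sigma$ both contain $Q$. They have dimensions $I$ and $J$, and their sum has dimension $I+J-1$. By the argument of Part 2, they are $\{(Q_{uv}\sigma_u)\}$ and $\{(Q_{uv}\tau_v)\}$. The order can be reversed only if $I=J$, and by continuity and connectedness it is the same everywhere.

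After a possible exchange, therefore, $\partial b/\partial\alpha=0$ and $\partial a/\partial\beta=0$. The map $(a,b)\mapsto m$ is the mean-value map of a minimal exponential family, so it is a diffeomorphism from $\mathbb R^{I-1}\times\mathbb R^{J-1}$ onto $\mathcal M$. Hence $(a,b)\mapsto(\alpha,\beta)$ is injective with a block diagonal Jacobian on this whole space. So $\alpha=\alpha(a)$ and $\beta=\beta(b)$, and both are one-to-one.

*Part 4: the bounds in case (i).* Assume the structure in (i), and average $\tilde\phi$ with working value $w_0$ and the known $e$. As $a$ and $b$ are locally Lipschitz in $\alpha$ and $\beta$, (3) gives the upper bound. Taking $\varepsilon=\delta^3$ or $\delta=\varepsilon^3$, with $n\to\infty$, shows that (ii) fails.

Part 1 and Lemma 4(i) then give $\Psi_{ij}\notin T$. So some cell of $\Psi-L_0(m)$ has a nonzero mixed second derivative, and Lemma 3 gives the lower bound. ∎

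**Proof of Corollary 2.** *Part (a).* On a level set of $b$, the conditional laws $F_u$ of $V$ are fixed and positive, and the margin of $U$ is free. So the closure of this level set contains no degenerate margin of $V$, whereas the closure of a level set of $a$ does. Two rules satisfying (i) in one parametrization therefore have the same level sets of $b$.

The closure of one such set determines each $F_u$, as the margin of $V$ when $U=u$ almost surely. These determine all odds ratios, so the rules agree. The second claim follows because the margins satisfy (i) under independence.

*Part (b).* Say $J\ge3$, and suppose the rule is an odds ratio model. For rows $u<u'$ and columns $v<v'$, the identity $Q_{uv}Q_{u'v'}=\rho_{vv'}Q_{uv'}Q_{u'v}$ extends by continuity to degenerate margins. Put mass $1/2$ on each of these two rows and two columns. If $t$ is the value of the copula at $(1/2,1/2)$, then $t^2=\rho_{vv'}(1/2-t)^2$. So all these odds ratios are equal. Since $\rho_{13}=\rho_{12}\rho_{23}$, they equal one. ∎

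## D Proof for Section 5

**Proof of Proposition 7.** *Part 1: OR and GOR.* Scale $Y_0$ to $[0,1]$. Let $V$ be an auxiliary Bernoulli variable with mean $Y_0$ given all other variables. Then $\mathrm E[V\mid X,C=c]=\mu_{0c}$, so the model is exactly (1) for $(C,V)$, with $k(v)=v\log\rho$. Bayes' rule gives the tabulated $a$, and $\nu_{0c}=\mathrm E[\mathrm I(C=c)V]$.

Every loss and estimating function in Section 3 is affine in the binary $V$. Replace $V$ by $Y_0$ in each. This is a conditional expectation, so it preserves means and bounds and does not increase second moments. The proofs in Appendix B of the error bounds and expansions apply unchanged.

*Part 2: MR.* Let $G(t)=1+(\rho-1)t$, which is bounded away from zero on $[0,1]$. Use candidates $a'\in[0,1]$ and bounded $b'$, without centering. The model gives
$$\mathrm E[C\mid X]=a,\qquad\mathrm E[Y_0\mid X]=bG(a),\qquad\mathrm E[CY_0\mid X]=\rho ab.$$
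For $\nu_{01}$ use
$$\tilde h=\rho\tilde bC+\frac{\rho\tilde a}{G(\tilde a)}\{Y_0-\tilde bG(C)\}.$$
Direct calculation gives
$$\mathrm E[\tilde h\mid X]-\rho ab=\frac{\rho(\tilde a-a)(b-\tilde b)}{G(\tilde a)}.$$
For $\nu_{00}$ use $Y_0-\tilde h$. Take the losses
$$\ell_{a'}=a'^2-2a'C,\qquad\ell_{b'}=G(C)b'^2-2b'Y_0.$$
Their excess risks are $\|a'-a\|^2$ and $\mathrm E[G(a)(b'-b)^2]$.

All these functions are affine in $(C,Y_0)$. So $\Phi$ needs only the working means $\tilde a$ and $\tilde bG(\tilde a)$, and (7) holds with the errors in those means and the sizes of the coefficients. For the pilot use the loss
$$Z(C-a')^2+(1-Z)\{Y_0-b'G(a')\}^2,$$
whose excess risk is comparable to $\|a'-a\|^2+\|b'-b\|^2$. Every loss, and $\tilde h$, is bounded and Lipschitz in the nuisance values. These are all the facts used to prove Proposition 4 and Corollary 1.

In Parts 1 and 2, the bias is of second order in $(e,\pi,\mu_0)$. The limiting estimating function is therefore the nonparametric influence function, as in Proposition 2.

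*Part 3: SMD.* Put $m=(\pi,\mu_0,\mathrm E[Y_0^2\mid X])$ and $\sigma^2=\operatorname{var}(Y_0\mid X)$. Near any point with $\sigma>0$, these moments are realized by an outcome on three fixed points, with probabilities affine in $m$. By Proposition 8 of [4], $\nu_{01}=\mathrm E\gamma$, where
$$\gamma=\pi\mu_0+c(\pi)\sigma,\qquad c=\frac{\eta z}{\sqrt{1+\eta^2z}},\qquad z=\pi(1-\pi).$$
Shifting the outcome changes $m$ affinely and adds an affine term to $\gamma$. So we may take $\mu_0=0$ at the point in question. The Hessian of $\gamma$ in $m$ is then
$$\begin{pmatrix}c''\sigma&1&c'/(2\sigma)\\1&-c/\sigma&0\\c'/(2\sigma)&0&-c/(4\sigma^3)\end{pmatrix},$$
with determinant $c(1+cc''+c'^2)/(4\sigma^3)$. Since $c^2=z-z/(1+\eta^2z)$ and $z''=-2$,
$$1+cc''+c'^2=-\frac12\,\frac{d^2}{d\pi^2}\,\frac z{1+\eta^2z}>0.$$
The inequality holds because $z/(1+\eta^2z)$ is concave in $z$ with positive derivative.

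The Hessian is thus nonsingular. So is the Hessian of $\gamma-L_0(m)$ in any coordinates $(\alpha,\beta)$. A nonsingular $3\times3$ matrix cannot have a zero $2\times2$ block, so some second directional derivative in $\beta$ is nonzero. Lemma 3 gives the bound. ∎
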